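# Fair Matchings in Random Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

Let every vertex of the complete bipartite graph $K_{n,n}$ rank the other side in an independent, uniformly random order. A *fair* matching is a perfect matching that uses the worst rank as rarely as possible, then the next worst rank, and so on. We determine its limiting profile. The two ranks on a typical edge, divided by $\sqrt n$, are uniformly distributed in a square whose area $T$ is random and has an explicit law. The average rank is about $0.97\sqrt n$, which with high probability is less than in any stable matching. The area $T$ is never below a constant $\alpha_0\approx3.03$, and optimizing over the ranks better than $\sqrt{\alpha_0n}$ has no effect on the limit.

The same argument solves the lexicographic bottleneck assignment problem with independent uniform costs in $[0,1]$. The total cost of its optimum converges in probability to $\int_0^\infty z^2/(e^z+z-1)\,dz\approx1.91$. This is the counterpart of the limit $\pi^2/6$ for the minimum cost assignment.

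**Keywords and phrases** Matching with Preferences, Fairness, Random Assignment, Lexicographic Bottleneck Problems, Dulmage–Mendelsohn Decomposition

## 1 Introduction

Let $A\cup B$ be the vertex set of a complete bipartite graph with $|A|=|B|=n$, in which every vertex has a strict order over the other side. Rank 1 is best. The *profile* of a matching records how many vertices receive a partner of each rank.

▶ **Definition 1.** A perfect matching is *fair beyond rank $k$* if it lexicographically minimizes the numbers of vertices that receive the ranks $n,n-1,\ldots,\lfloor k\rfloor+1$. It is *fair* if it is fair beyond rank 0.

Huang, Kavitha, Mehlhorn and Michail [11] propose fair matchings as an alternative to stable matchings and give efficient algorithms for them. Their work does not address how good the resulting assignment is. The definition allows any number of vertices to be made worse off in order to help a single vertex that is worse off still, so the cost to a typical vertex could be large. We determine this cost for independent, uniformly random lists.

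**The limit law.** For $z>0$ put
$$u=u(z)=\frac{z}{e^z-1},\qquad \Phi(z)=\exp\Big(-\int_z^\infty\frac{2u(s)}{1-u(s)^2}\,ds\Big),\qquad \alpha(z)=\frac{z(1-u)}{\Phi(z)}.$$
The function $\Phi$ increases from 0 to 1, and $\alpha$ increases from a constant $\alpha_0\approx3.03$ to infinity. Define a random variable $T$ by
$$\Pr[T\le\alpha(z)]=\Phi(z),$$
and let $\nu$ be the law of a uniform point in the random square $[0,\sqrt T]^2$. Decimal values in this paper come from numerical integration, and no proof depends on them.

**Random preference lists.** We show that the pairs of ranks on the edges of a fair matching, divided by $\sqrt n$, have the limiting distribution $\nu$ (Theorem 10). This has two consequences.

- The average rank is $(\frac12\mathbb E\sqrt T+o(1))\sqrt n\approx0.97\sqrt n$. Every stable matching has average rank at least $(1-o(1))\sqrt n$ [17]. So a fair matching does better on average, although it gives absolute priority to the worst off.
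- The density of $\nu$ is constant on $[0,\sqrt{\alpha_0}]^2$, a square that holds about 83% of the matched pairs. Moreover, every matching that is fair beyond rank $\sqrt{\alpha_0n}\approx1.74\sqrt n$ has the same limit. Once the worse ranks have been optimized, no rule for the remaining ranks can change it.

**Random costs.** The *lexicographic bottleneck assignment* [5] minimizes the largest edge cost, then the second largest, and so on. For independent uniform costs in $[0,1]$ we find the limiting distribution of its edge costs (Theorem 11). Its total cost tends to
$$\int_0^\infty\frac{z^2\,dz}{e^z+z-1}\approx1.91,$$
about 16% above the minimum total cost $\pi^2/6$ [1].

**The technique.** We lower a cost threshold and follow the largest part of the graph in which the matching is still undecided. We call this part the *core*. It behaves like a random bipartite graph of minimum degree two, and its size obeys a differential equation.

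There are two difficulties. First, whether an edge is forced depends on the whole graph, so we have to show that local reasons account for almost all forced edges. Second, ranks are neither independent nor distinct. We therefore prove the limit simultaneously for all matchings that are fair up to small errors in the costs.

### 1.1 Background

Aldous [1] proved the limit $\pi^2/6$ for the minimum cost assignment. Wästlund [19] and Larsson [14] treat the minimum sum of a fixed power of the costs. The lexicographic bottleneck objective corresponds to an infinite power, which these results do not cover. Holroyd, Janson and Wästlund [10] study that objective for point processes. For the random bottleneck assignment, the largest cost was analyzed by Pferschy [16] and Spivey [18]. We know of no earlier determination of the other costs in the lexicographic optimum.

Pittel [17] analyzed the ranks in stable matchings of random instances. Demeulemeester and Pereyra [6] study the worst rank in a Rawlsian assignment with one-sided preferences. Enriquez, Liu, Ménard and Perchet [7] consider a lexicographic objective with two levels, size and then weight, on sparse random graphs. Our results assume equal sides and complete, independent, uniform lists. They do not cover one-sided ordinal preferences.

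The use of leaf removal, differential equations and uniformly distributed cores goes back to Karp and Sipser [13] and to Aronson, Frieze and Pittel [2]. Frieze [9] studied perfect matchings in random bipartite graphs of minimum degree two. We need a robust expansion property of these graphs, which we derive from a formula of Bordenave, Lelarge and Salez [4].

*Organization of the paper.* Sections 2.1 and 2.2 analyze random graphs of minimum degree two. Section 2.3 transfers this analysis to cores, and Section 2.4 proves the main theorem. Section 3 applies it to preference lists and to costs.

## 2 Our technique for nearly fair matchings

Give each edge $e$ of $K_{n,n}$ an independent uniform *point* $(\xi_e,\xi'_e)\in[0,\sqrt n]^2$. Its *cost* is $c(e)=\max(\xi_e,\xi'_e)^2$, which is uniform in $[0,n]$. Let $G_t$ be the graph of the edges of cost at most $t$. For a perfect matching $M$ we write $H_t=G_t\cup M$. We abbreviate "with probability $1-o(1)$" by *whp*.

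▶ **Definition 2.** A perfect matching $M$ is *$\delta$-fair* if, for every $t\ge\alpha_0$, each edge of $M$ of cost more than $e^\delta t$ belongs to all perfect matchings of $H_t$.

Throughout, $\delta=\delta(n)\to0$. Increasing $\delta$ weakens the condition, so we may assume $\delta\ge n^{-1/5}$.

We recall the Dulmage–Mendelsohn decomposition [15]. Let $H$ be a bipartite graph with a perfect matching $M$. Direct all edges from $A$ to $B$ and add the reverses of the edges of $M$. The strong components induce the *elementary components* of $H$, and $H$ is *elementary* if there is only one. The following facts are standard.

- The components do not depend on $M$, and no perfect matching uses an edge between two of them.
- An edge is in all perfect matchings exactly when it forms a component by itself. All other components have minimum degree at least two.
- The components can be ordered so that the $A$-vertices $S$ of any prefix have neighborhood $M(S)$. The symmetric statement then holds for the $B$-vertices of any suffix.

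Fix a large constant $\Lambda$, and call the numbers $\Lambda e^{j\delta}$, $j\in\mathbb Z$, *grid points*.

▶ **Definition 3.** The *core* $C_t$ of $M$ is $K_{n,n}$ for grid points $t\ge n$. For smaller grid points it is the largest elementary component of $C_{e^\delta t}\cap H_t$, with ties broken by vertex labels.

Thus the cores are nested, and $C_t$ is an elementary component of $H_t$. If $M$ is $\delta$-fair, $t\ge\alpha_0$, and $C_t$ is not a single edge, then all edges of $C_t$ cost at most $e^\delta t$.

▶ **Lemma 4.** *Whp every $\delta$-fair matching $M$ has the following properties.*

1. *For every integer $j\ge30$ and $t\ge j$, one elementary component of $H_t$ contains all but $2ne^{-j/5}$ vertices of each side. At most $2ne^{-j/5}$ edges of $M$ cost more than $2j$.*
2. *The core $C_\Lambda$ has $(1+O(e^{-\Lambda/10}))\Lambda n$ edges.*

**Proof.** A prefix of the decomposition of $H_t$ gives sets $S\subseteq A$ and $U\subseteq B$ of equal size with no edge of $G_j$ between $S$ and $B\setminus U$. Put $s=\min(|S|,n-|S|)$. For $s\ge ne^{-j/5}$, the expected number of such pairs is at most
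$$2(en/s)^{2s}e^{-js/2}\le2e^{-(j/10-2)s}.$$
The sum over all these $j$ and $s$ tends to zero. Hence the prefix sizes jump from below $ne^{-j/5}$ to above $n-ne^{-j/5}$, which gives the large component. By Definition 2, the edges of $M$ of cost more than $2j$ lie outside the large component of $H_j$.

For part 2, the large component of $H_\Lambda$ is $C_\Lambda$. Whp $G_\Lambda$ has $(\Lambda+o(1))n$ edges, its squared degrees sum to at most $3\Lambda^2n$, and $o(n)$ costs lie in $(\Lambda,e^\delta\Lambda]$. By Cauchy–Schwarz, the vertices outside $C_\Lambda$ meet $O(\Lambda e^{-\Lambda/10}n)$ edges of $G_\Lambda$. ◀

### 2.1 Random graphs of minimum degree two

Call a bipartite graph with $N$ vertices on each side and $m$ edges *$K$-moderate* if $n/K\le N\le n$ and $2+1/K\le m/N\le K$. In Sections 2.1 and 2.2, $C$ is uniform among the graphs of minimum degree at least two with given $K$-moderate values of $N$ and $m$. Constants in $O(\cdot)$ depend only on $K$. We write *wehp* for "with probability at least $1-e^{-\gamma n}$ for large $n$, uniformly in $N$ and $m$", where $\gamma>0$ may depend on all fixed parameters.

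Let $z$ solve $z/(1-u)=m/N$, and put
$$\phi(x)=\frac{e^{zx}-1-zx}{e^z-1-z},\qquad\psi(x)=\frac{\phi'(x)}{\phi'(1)}=\frac{e^{zx}-1}{e^z-1},\qquad v=u+z.$$
Then $\psi'(0)=u$ and $\psi'(1)=v=ue^z$, and
$$uv=\frac{(z/2)^2}{\sinh^2(z/2)}<1.$$

We use the standard *pairing model* for $C$ [2, 9]. Draw the degrees independently with generating function $\phi$, condition the sum on each side to be $m$, and pair the half-edges at random. Conditioned on being simple, the result is distributed as $C$. The first conditioning has probability $\Omega(1/N)$ and the second has probability $\Omega(1)$ [12]. Hence statements that hold wehp may be proved in the pairing model.

The local limit of $C$ is the Galton–Watson tree with generating function $\phi$ at the root and $\psi$ elsewhere. For every fixed radius and accuracy, the empirical distribution of neighborhoods wehp agrees with that of the tree. This follows from Chernoff's bound for the degrees and Azuma's inequality for the pairing, as in [3]. It remains true if the edges carry independent marks. The mean degree is exactly $\phi'(1)$, so the degrees are uniformly integrable and the same agreement holds for neighborhoods of edges. When we use limit theorems, we pass to subsequences along which $z$ converges.

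The theorem of Bordenave, Lelarge and Salez [4] reads as follows. Suppose that graphs converge locally to such a tree, for any generating function $\phi$ of finite mean. Then the fraction of vertices missed by a maximum matching tends to $\max_{0\le x\le1}F(x)$, where
$$F(x)=x\phi'(1-x)+\phi(1-x)+\phi\Big(1-\frac{\phi'(1-x)}{\phi'(1)}\Big)-1.\tag{1}$$

▶ **Lemma 5.** *For every $\eta>0$ there is $\sigma>0$ such that the following hold wehp.*

1. *Some matching of $C$ misses at most $\sigma N$ vertices.*
2. *Suppose that $H$ has a perfect matching and arises from $C$ by at most $\sigma N$ deletions of vertices or edges. Then an elementary component of $H$ contains all but $\eta N$ vertices and all but $\eta N$ edges of $C$.*

**Proof.** For our $\phi$ we have $F(0)=F(1)=0$. With $g(x)=\psi(1-x)$,
$$F'(x)=\phi''(1-x)\big(g(g(x))-x\big),\qquad(g\circ g)'(x)=v^2e^{-z(x+g(x))}.$$
The last function is strictly log-concave and equals $uv<1$ at both ends of $[0,1]$. Since $g(g(x))-x$ vanishes at both ends, it is first negative and then positive. Therefore $F<0$ on $(0,1)$, and (1) gives part 1 for every $\sigma>0$.

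For part 2 it suffices to prove the following for each $\beta>0$ and a suitable $\sigma\le\beta$: every $S\subseteq A$ with $\beta N\le|S|\le(1-\beta)N$ has more than $|S|+\sigma N$ neighbors. Indeed, no prefix of the decomposition of $H$ then has a size in this range. So one component misses at most $4\beta N$ vertices, and uniform integrability bounds the number of missing edges.

Let $U$ be the neighborhood of $S$, and let $\mathrm{vol}$ denote the sum of degrees. Put $\Xi=\mathrm{vol}(U)-\mathrm{vol}(S)$.

*A lower bound on $\Xi$.* Fix the degrees. Wehp $\Omega(N)$ degrees on each side equal 3. Write $\mathrm{vol}(S)=pm$, where $p$ is bounded away from 0 and 1, and put $x^2=p/(1-p)$. We have $1+x^d\le(1+x^2)^{d/2}$ for $d\ge2$, with strict inequality for $d=3$. So the number of subsets of one side with volume $pm$ is at most
$$x^{-pm}\prod_w(1+x^{\deg w})\le e^{h(p)m/2-\kappa N},$$
where $h$ is the entropy function and $\kappa=\kappa(\beta,K)>0$. For a given set of volume $p'm$ in $B$, all edges of $S$ end in that set with probability $\binom{p'm}{pm}/\binom m{pm}$. If $p'-p$ is small enough, the product of this probability and the two counts is at most $e^{-\kappa N}$. Hence there is $\lambda=\lambda(\beta,K)>0$ such that wehp $\Xi\ge\lambda N$ for all $S$ in the range.

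*From $\Xi$ to $|U|$.* Delete each vertex of degree $d$ independently with probability $1-(1-\varepsilon)^d$. The expected number of survivors in $S$ exceeds that in $U$ by at least
$$|S|-|U|+\varepsilon\Xi-O(\varepsilon^2N).\tag{2}$$
This is a lower bound on the expected number of survivors missed by a maximum matching.

The remaining graph converges locally to a tree of the same kind, with
$$\phi_\varepsilon(x)=\frac{\phi\big((1-\varepsilon)(1-q+qx)\big)}{\phi(1-\varepsilon)},\qquad q=(1-\varepsilon)\psi(1-\varepsilon).$$
Let $F_\varepsilon$ be the corresponding function (1). Since $\phi_\varepsilon(0)=O(\varepsilon^2)$ and $\phi'_\varepsilon(0)=O(\varepsilon)$, both $F_\varepsilon(0)$ and $F_\varepsilon(1)$ are $O(\varepsilon^2)$. Also $F'_\varepsilon-F'=O(\varepsilon)$. Thus
$$F_\varepsilon(x)\le F(x)+O(\varepsilon)\min(x,1-x)+O(\varepsilon^2).$$
As $F<0$ on $(0,1)$, it follows that $\max F_\varepsilon=o(\varepsilon)$ as $\varepsilon\to0$. Comparing with (2) for a small fixed $\varepsilon$ gives $|U|-|S|>\varepsilon\lambda N/2$. ◀

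▶ **Lemma 6.** *The graph $C$ is elementary with probability $e^{-o(n)}$. Hence every property that holds wehp for $C$ also holds wehp for a uniformly random elementary graph with the same $N$ and $m$.*

**Proof.** For a uniform bipartite graph with parameters $N,m$, let $\pi(N,m)$ be the probability of being elementary and $\mu(N,m)$ the probability of minimum degree at least two. The pairing model shows that $\mu(N,m)$ is within a polynomial factor of
$$\big(m!\,(e^z-1-z)^N/(Nz)^m\big)^2.$$
So $N^{-1}\ln\mu$ is, up to $o(1)$, a continuous function of $m/N$.

Adding an edge keeps a graph elementary, so $\pi$ is nondecreasing in $m$. Replacing an edge by a path of length three also keeps it elementary. There are $m(N+1)^2$ ways to choose the edge and the labels of the new vertices, and each result arises at most $m+2$ times. Since $\binom{(N+1)^2}{m+2}/\binom{N^2}m=O(N^2)$, we get
$$\pi(N+1,m+2)=\Omega(\pi(N,m)).\tag{3}$$

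Fix a small $\eta$ and put $m_0=m-\lceil2\eta N\rceil$. Apply Lemma 5 with $m_0$ edges, deleting the vertices missed by a maximum matching. It shows that most graphs of minimum degree at least two have an induced elementary subgraph with $N'\ge(1-\eta)N$ vertices on each side. Therefore
$$\tfrac12\mu(N,m_0)\le\sum_{N'\ge(1-\eta)N}\binom N{N'}^2\pi(N',m_0)\le e^{O(\eta\ln(1/\eta))N}\pi(N,m),$$
where the last step uses (3) and monotonicity. Letting $\eta\to0$ proves the lemma. ◀

### 2.2 Lowering the threshold

We now model the passage from a threshold $t$ to $(1-\tau)t$. To *decorate* a graph, mark each edge independently with probability $\tau$, and give each unmarked edge an independent uniform point of $[0,1]^2$.

▶ **Lemma 7.** *Fix a rectangle $R\subseteq[0,1]^2$ and a sufficiently small $\tau>0$, depending on $K$. Wehp the decorated graph $C$ has the following property.*

*Let $M$ be any perfect matching of $C$. Let $H$ consist of $M$ and the unmarked edges, and let $C'$ be the largest elementary component of $H$. Suppose that $C'$ has at most $\tau^2N$ marked edges. Put $\Delta=2u\tau m/(1-uv)$. Then, with errors $O(\tau^{3/2}N)$:*

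1. *$C'$ has $N-\Delta$ vertices on each side and $m-\tau m-(1+v)\Delta$ edges.*
2. *Among the edges of $M$ outside $C'$, there are $\Delta$ that belong to all perfect matchings of $H$, and $\mathrm{area}(R)\,\Delta$ that are unmarked and have their point in $R$.*

**Proof.** Let $C^-$ be the graph of unmarked edges. A vertex of $A$ is *thick* if its degree in $C^-$ is at least three. A *cluster* is a connected component of $C^-$ after the thick vertices are removed. We distinguish three kinds.

- A *free* cluster is a tree in which all $A$-vertices have degree two. This includes a single vertex of $B$.
- A *forced* cluster is a tree in which one $A$-vertex has degree one and the others have degree two. It has a unique perfect matching.
- All other clusters are *irregular*.

A thick vertex is *touching* if exactly one of its unmarked edges goes to a forced cluster. Volumes are measured in $C$. Exchanging $A$ and $B$ defines *mirror* clusters, and everything below applies to them too.

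*Local counts.* In the limit tree of $C^-$, the $A$-endpoint of an edge has degree two with probability $u+O(\tau)$, and degree one with probability $O(\tau)$. The $B$-endpoint has $v+O(\tau)$ further edges on average. A cluster is therefore explored by a branching process of mean $uv+O(\tau)<1$, and each moment of its volume is bounded independently of $\tau$.

Truncate the volumes at a large constant and apply Hölder's inequality. Wehp any $k$ clusters and thick vertices have total volume at most
$$O(k^{0.99}N^{0.01})+\tau^2N.\tag{4}$$
Moreover, wehp each of the following quantities is $O(\tau^2N)$:

- (a) the volume of the irregular clusters;
- (b) the number of thick vertices with two or more unmarked edges to forced clusters;
- (c) the number of unmarked edges from touching vertices into free clusters that receive at least two such edges;
- (d) the number of marked edges whose $B$-endpoint is in a forced cluster;
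- (e) the number of unmarked edges that meet both a forced cluster and a forced mirror cluster.

Indeed, in the tree each event requires two distinct marked edges in a part that is explored through a bounded number of clusters. The size of that part has bounded moments, so the event has probability $O(\tau^2)$. Clusters are finite in the tree, so local convergence applies. In particular, clusters containing cycles contribute negligibly.

There are $u\tau m+O(\tau^2N)$ vertices of $A$ of degree one in $C^-$. The cluster of such a vertex has on average $1/(1-uv)+O(\tau)$ vertices of $B$. These have on average $1+v+O(\tau)$ unmarked edges each. So, up to $O(\tau^2N)$, the forced clusters contain $\Delta/2$ vertices of each side and meet $(1+v)\Delta/2$ unmarked edges. The points are independent of the clusters. Hence wehp $\mathrm{area}(R)\Delta/2+O(\tau^2N)$ edges of their perfect matchings have a point in $R$.

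*Small sets are sparse.* Let $J$ be the multigraph obtained from $C^-$ by contracting every cluster. We claim that there is $\eta_0>0$, independent of $\tau$, such that wehp any $k$ nodes of $J$ with $\tau^2N\le k\le\eta_0N$ span fewer than $1.1k$ edges.

In the pairing model, put the marks on the half-edges at $A$. Pair all of these except the unmarked half-edges of thick vertices. This determines the clusters, and $J$ is a uniform pairing of the remaining $\Omega(N)$ half-edges. By (4), any $k$ nodes have volume at most $V=O(k(N/k)^{0.01})$. So the expected number of offending sets of size $k$ is at most
$$\binom{2N}k\binom V{\lceil1.1k\rceil}O(V/N)^{\lceil1.1k\rceil}\le\big(O(1)(k/N)^{0.07}\big)^k\le2^{-k}$$
when $\eta_0$ is small. This proves the claim.

*Almost all lost vertices are in forced clusters.* We now fix $M$. By Lemma 5, for small $\tau$ the component $C'$ misses at most $\eta_0N$ vertices. Let $S\subseteq A$ and $U=M(S)$ be the vertices of the components that precede $C'$. All unmarked edges of $S$ end in $U$.

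Suppose that $S$ has $h$ thick vertices and that $U$ meets $k$ free clusters. The numbers $|U\cap Q|-|S\cap Q|$, over all clusters $Q$, sum to $h$. This number is at least 1 for a free cluster that meets $U$, because the $A$-vertices in $S\cap Q$ act as the edges of a forest on $U\cap Q$. For the same reason it is at least 0 for a forced cluster. By (a),
$$k\le h+O(\tau^2N).\tag{5}$$

By (a) and (b), all but $O(\tau^2N)$ thick vertices of $S$ are of two types. There are $h_1$ touching vertices, each with at least two edges to free clusters, and $h_0$ others, each with at least three. By (c), $k\ge2h_1-O(\tau^2N)$. Together with (5) this gives $h_1\le h/2+O(\tau^2N)$. Our $h+k\le2h+O(\tau^2N)$ nodes of $J$ therefore span at least
$$2h_1+3h_0\ge2.5h-O(\tau^2N)$$
edges. Sparsity forces $h+k=O(\tau^2N)$.

By (4), the part of $S\cup U$ outside the forced clusters has volume $O(\tau^{1.98}N)$. The same holds for the components that follow $C'$ and the forced mirror clusters.

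*Almost all forced clusters are lost.* The last conclusion, (d), and the hypothesis on $C'$ show that $M$ has $O(\tau^{1.98}N)$ marked edges. By (4), the forced clusters that meet these edges have volume $O(\tau^{1.96}N)$. In any other forced cluster, the $A$-vertices have no edges in $H$ besides those of the cluster. Its perfect matching is then contained in every perfect matching of $H$, so it lies outside $C'$.

Up to volume $O(\tau^{3/2}N)$, the vertices outside $C'$ are thus those of the forced clusters and the forced mirror clusters, and $M$ agrees with their perfect matchings. By (e) the two contributions add up. The local counts now give both statements. ◀

### 2.3 Cores are typical

A $\delta$-fair matching may be chosen after all costs are known, so its cores need not be uniformly distributed. We show that it has too few choices to make a core atypical.

For a fixed $\tau$, decorate $C_t$ as follows. Mark its edges of cost more than $t'=(1-\tau)t$, and divide the points of the other edges by $\sqrt{t'}$.

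▶ **Lemma 8.** *Let $\mathcal P$ be a property that holds wehp for the decorated graph $C$, for given $K$ and $\tau$. Let $t\in[\alpha_0,\Lambda]$ be a grid point. Whp the following holds for every $\delta$-fair matching: if its cores between $t$ and $\Lambda$ are $K$-moderate, then its decorated core $C_t$ has $\mathcal P$.*

**Proof.** Let $e^{-\gamma n}$ bound the failure probability of $\mathcal P$. Choose a bounded grid point $t_0\ge\Lambda$ so large that Lemma 4 leaves at most $e^{\gamma n/4}$ possible vertex sets for $C_{t_0}$. By Lemma 4 and nesting, whp all cores between $\Lambda$ and $t_0$ are $K'$-moderate for some constant $K'\ge K$.

Put $t_i=e^{-i\delta}t_0$, with $t_q=t$. For $0\le i\le q$, let $W_i$ be the list of edges with cost in $(t_i,t_{i-1}]$, sorted by cost. We condition on the lengths $w_i$ of these lists. Whp $w:=\max_iw_i=o(n)$ and $\sum_iw_i\le2t_0n$. Also $q=O(1/\delta)=o(n)$.

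*Scripts.* A *script* consists of one of the possible vertex sets $V_0$ and sets of positions $I_i\subseteq\{1,\ldots,w_i\}$. Let $X_i$ be the edges of $W_i$ in the positions $I_i$. Let $D_0$ be the subgraph of $G_{t_0}\cup X_0$ induced by $V_0$, and let $D_i$ be the largest elementary component of $D_{i-1}-(W_i\setminus X_i)$.

The script is *valid through $i$* if $D_0$ is elementary, $D_0,\ldots,D_i$ are $K'$-moderate, and for $1\le j\le i$:

- $D_{j-1}-(W_j\setminus X_j)$ has a perfect matching;
- all edges of $X_j$ are in $D_{j-1}$, and no edge of $X_{j-1}$ is in $D_j$.

A matching $M$ as in the lemma yields a script that is valid through $q$ and has $D_i=C_{t_i}$. Take $X_0=M\cap W_0$ and $X_i=M\cap W_i\cap C_{t_{i-1}}$. The last condition is then $\delta$-fairness.

*Uniformity.* Fix a script, and condition on its validity through $i$, on $V(D_i)$, and on the number of edges of $D_i$. We claim that $D_i$ is a uniform elementary graph whose costs are arranged on its edges in uniformly random order.

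By validity, $D_i$ is an induced subgraph of $G_{t_i}\cup X_i$. Permute the points among the edges of $K_{n,n}$ inside $V(D_i)$ in any way that keeps this subgraph elementary. In each earlier graph, the complement of $V(D_i)$ still has a perfect matching. The set $V(D_i)$ is still strongly connected in the associated digraph, and contracting it gives the same digraph as before. So all earlier components keep their vertex sets and numbers of edges, and validity is preserved. This proves the claim.

Validity through $i$ also says nothing about the points of the edges of $G_{t_i}$. They remain independent and uniform in $[0,\sqrt{t_i}]^2$.

*Counting valid scripts.* Fix $\eta\in(0,1)$. We claim that for $1\le i<q$,
$$\Pr[\text{valid through }i+1\mid\text{valid through }i-1]\le2\eta^{|I_i|}.\tag{6}$$
By Lemmas 5 and 6, wehp $D_{i-1}$ is robust in the following sense. If at most $2w$ edges are deleted and a perfect matching remains, then one component keeps most of the vertices and all but an $\eta/2$ fraction of the edges. The failure probability is at most $\eta^w$ for large $n$.

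Expose a robust $D_{i-1}$, the edges of cost above $t_{i-1}$, and the sets $W_i\setminus X_i$ and $W_{i+1}\setminus X_{i+1}$. They determine $D_{i+1}$. The set $X_i$ is still a uniform set of $|I_i|$ of the remaining edges of $G_{t_{i-1}}$. Validity requires it to lie in $D_{i-1}\setminus D_{i+1}$, which contains at most an $\eta$ fraction of these edges. This proves (6).

Multiply (6) over the odd $i$, then over the even $i$, and take the geometric mean of the two bounds. A script is valid through $q$ with probability at most $\prod_{i=1}^{q-1}2\eta^{|I_i|/2}$. The expected number of valid scripts is therefore at most
$$e^{\gamma n/4}\,2^{2w+q}\,(1+\sqrt\eta)^{2t_0n}\le e^{\gamma n/2},$$
provided that $\eta$ is small enough.

Finally, condition on a valid script with $K$-moderate $D_q$. Then $D_q$ is a decorated uniform elementary graph, conditioned on at most $w$ given edges, those of $X_q$, being marked. This conditioning raises probabilities by a factor of at most $\tau^{-w}=e^{o(n)}$. By Lemma 6, $\mathcal P$ fails with probability at most $e^{-\gamma n+o(n)}$. Summing over scripts completes the proof. ◀

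### 2.4 Our main theorem

▶ **Theorem 9.** *For every $\varepsilon>0$ there is a constant $t_*>\alpha_0$ such that, for any $\delta(n)\to0$, whp every $\delta$-fair matching $M$ has the following properties.*

1. *For every rectangle $R=[0,a]\times[0,b]$, the number of edges of $M$ with point in $R$ is within $\varepsilon n$ of $\nu(R)n$.*
2. *All but $\varepsilon n$ edges of $M$ belong to every perfect matching of $H_{t_*}$.*

**Proof.** Let a core have $xn$ vertices on each side and $yn$ edges. Lemma 7 describes an Euler step for the system
$$t\frac{dx}{dt}=\frac{2uy}{1-uv},\qquad t\frac{dy}{dt}=y+(1+v)\frac{2uy}{1-uv},\qquad\text{where }\frac yx=\frac z{1-u}.\tag{7}$$
From $zu'=u(1-v)$ and $z=v-u$ we compute
$$(\ln\alpha)'=\frac1z-\frac{u'}{1-u}-\frac{2u}{1-u^2}=\frac{1-uv}{z(1+u)}.\tag{8}$$
This is positive, and it is $O(z)$ near zero. So $\alpha$ increases from a positive limit $\alpha_0$, and $\alpha(z)\sim z$ at infinity. Substitution using (8) shows that
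$$t=\alpha(z),\qquad x=\Phi(z),\qquad y=z^2/\alpha(z)\tag{9}$$
solves (7). Along this solution, $x=\Pr[T\le t]$.

The system is invariant under multiplying $t$ by one constant and $(x,y)$ by another. By Lemma 4, at $t=\Lambda$ the core has $x=1-O(e^{-\Lambda/5})$ and $y=(1+O(e^{-\Lambda/10}))\Lambda$. The solution through this point is therefore (9), rescaled by two factors that tend to 1 as $\Lambda\to\infty$.

Choose the parameters in the following order.

- Take $t_*>\alpha_0$ with $\Pr[T\le t_*]<\varepsilon$.
- Take $\Lambda$ so large that $\Pr[T>\Lambda]<\varepsilon$, and that on $[t_*,\Lambda]$ the rescaled solutions have $z$ bounded away from zero and $x$ within $\varepsilon$ of (9).
- Take $K$ so that all graphs with parameters near these solutions are $K$-moderate.
- Take a small $\tau$ with $t_*=(1-\tau)^\ell\Lambda$ for an integer $\ell$. Increase $\delta$ by a factor of at most two so that all the thresholds $(1-\tau)^i\Lambda$ are grid points.

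Fix $R$. At each threshold $t=(1-\tau)^i\Lambda$ with $i<\ell$, put $t'=(1-\tau)t$. Apply Lemma 8 to the property of Lemma 7 for the rectangle $(R/\sqrt{t'})\cap[0,1]^2$.

The hypothesis of Lemma 7 holds. Indeed, unless $C'$ is a single edge, $\delta$-fairness puts the costs of its marked edges in $(t',e^\delta t']$, and whp there are $o(n)$ such edges. Since $C'$ has more than half the vertices of $C_t$, it equals $C_{t'}$.

The sizes of the cores thus follow the Euler scheme for (7), with error $O(\tau^{3/2})$ in each of $O(1/\tau)$ steps. The system is Lipschitz in the region considered. By induction, the sizes stay within $O(\sqrt\tau)$ of the solution. The intermediate cores are nested between consecutive ones, so all cores remain $K$-moderate, as Lemma 8 requires.

Among the edges of $M$ that leave the core between $t$ and $t'$, the number with point in $R$ is, up to $O(\tau^{3/2}n)$, what it would be for uniform points in $[0,\sqrt{t'}]^2$. Summing over the steps gives, up to $O(\varepsilon n)$, a Riemann sum for
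$$n\int_{t_*}^\Lambda\frac{\mathrm{area}\big(R\cap[0,\sqrt t]^2\big)}t\,d\Pr[T\le t].$$
Only $O(\varepsilon n)$ edges of $M$ lie outside $C_\Lambda$ or inside $C_{t_*}$. This proves part 1 for a fixed rectangle, with error $O(\varepsilon n)$. Finitely many rectangles suffice, because $\nu$ has a density.

Every perfect matching of $H_{t_*}$ respects the elementary component $C_t$ of $H_t$, and restricts to a perfect matching of $C_t\cap H_{t'}$. So it contains the edges that Lemma 7 shows to be forced. This proves part 2 with error $O(\varepsilon n)$, and rescaling $\varepsilon$ completes the proof. ◀

## 3 Random preference lists and random costs

We first record a property of $T$. By the definitions of $\Phi$ and $\alpha$,
$$\tfrac12\mathbb ET=\tfrac12\int_0^\infty\alpha\,\Phi'\,dz=\int_0^\infty\frac{zu}{1+u}\,dz=\int_0^\infty\frac{z^2\,dz}{e^z+z-1}.\tag{10}$$
Subtracting $\int_0^\infty z^2e^{-z}dz=2$ leaves
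$$\int_0^\infty z(1-z)e^{-2z}\,\frac v{1+u}\,dz.$$
This is negative, because $v/(1+u)$ is increasing and $z(1-z)e^{-2z}$ has integral zero, with its positive part first. Hence $\mathbb ET<4$, and Jensen's inequality gives $\frac12\mathbb E\sqrt T<1$.

▶ **Theorem 10.** *Let the $2n$ vertices of $K_{n,n}$ have independent, uniformly random, complete and strict preference lists. Whp the following hold simultaneously for all matchings that are fair beyond rank $\sqrt{\alpha_0n}$, and in particular for all fair matchings.*

1. *Uniformly in $a$ and $b$, the fraction of edges on which the $A$-vertex receives rank at most $a\sqrt n$ and the $B$-vertex receives rank at most $b\sqrt n$ is $\nu([0,a]\times[0,b])+o(1)$.*
2. *The average rank is $(\frac12\mathbb E\sqrt T+o(1))\sqrt n$. It is smaller than the average rank of every stable matching.*

**Proof.** Generate the lists by letting each vertex of $A$ sort its edges by $\xi_e$, and each vertex of $B$ by $\xi'_e$. Given the value $\xi$ of an edge at one endpoint, its rank there is $1+\mathrm{Bin}(n-1,\xi/\sqrt n)$. By Chernoff's bound, whp all ranks satisfy
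$$\big|\mathrm{rank}/\sqrt n-\xi\big|\le n^{-1/4}(\ln n)\max(\xi,1).\tag{11}$$

We claim that a matching $M$ that is fair beyond rank $\sqrt{\alpha_0n}$ is then $\delta$-fair for $\delta=n^{-1/5}$. Otherwise, for some $t\ge\alpha_0$, an alternating cycle contains an edge of $M$ of cost more than $e^\delta t$, while its edges outside $M$ cost at most $t$. By (11), the worst rank on the $M$-edges of the cycle exceeds $\sqrt{\alpha_0n}$ and every rank on its other edges. Switching along the cycle reduces the use of that rank and leaves all worse ranks unchanged. This is a contradiction.

Part 1 now follows from Theorem 9 and (11). The tail bound in Lemma 4 gives uniform integrability, so the average rank divided by $\sqrt n$ converges to the mean $\frac12\mathbb E\sqrt T<1$ of a coordinate under $\nu$.

Pittel [17] proved that whp, in every stable matching, the product of the total ranks of the two sides is $(1+o(1))n^3$. The average rank of a stable matching is therefore at least $(1-o(1))\sqrt n$. ◀

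▶ **Theorem 11.** *Give the edges of $K_{n,n}$ independent uniform costs in $[0,1]$, and let $M$ be the lexicographic bottleneck assignment.*

1. *The empirical distribution of the costs of $M$, multiplied by $n$, converges weakly in probability to the law of a uniform point of $[0,T]$.*
2. *The total cost of $M$ converges in probability to $\int_0^\infty z^2/(e^z+z-1)\,dz$.*
3. *Whp the following holds. If the costs below $\alpha_0/n$ are replaced by arbitrary values below $\alpha_0/n$, then every new optimum shares all but $o(n)$ edges with $M$.*

**Proof.** Use the costs $c(e)/n$. Switching along an alternating cycle shows that $M$ is $\delta$-fair for every $\delta\ge0$. The squared maximum coordinate of a uniform point of $[0,\sqrt T]^2$ is uniform in $[0,T]$, so part 1 follows from Theorem 9. Part 2 follows from the tail bound in Lemma 4 and from (10).

For part 3, the costs that are at least $\alpha_0/n$ are unchanged and distinct, and they take priority over all others. Every new optimum therefore uses the same such edges as $M$. It is thus a perfect matching of $H_{\alpha_0}$, and part 2 of Theorem 9 applies. ◀
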